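\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\NCTD}{\mathrm{NCTD}}

\title{A Short Hardness Proof for Optimal Collusion-Free Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A teacher who must not collude with the learner, in the sense of Goldman and Mathias, needs $\NCTD(\cC)$ examples in the worst case to teach a concept from a class $\cC$, and $\NCTD^+(\cC)$ examples if all of them have to be positive. Kirkpatrick, Simon and Zilles proved that, for every fixed $k\ge1$, testing whether either parameter equals $k$ is NP-hard. Their result rests on the hardness of a constrained matching problem, which persists in bipartite graphs of maximum degree three.

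This paper gives a short, self-contained proof of all these statements. A variable of a Boolean formula is represented by the four triples of consecutive points in a row of six, and a clause by a single concept. This yields the degree bound at once. Two elementary lemmas then carry the result over to arbitrary examples and to every $k$, with one reduction serving both parameters.
\end{abstract}

\section{Introduction}

In machine teaching, the examples seen by a learner are selected by someone who knows the target concept. How many examples are needed depends on how closely the two parties may cooperate, and formal models differ on this point \citep{GK1995,ZLHZ2011}. A widely adopted restriction, due to \citet{GM1996}, is that the learner must still identify the target when further correct examples are added to those of the teacher.

\citet{KSZ2019} showed that a teacher can meet this restriction exactly when it is \emph{non-clashing}, a property that originates in work on sample compression \citep{KW2007}; see also \citet{FKSSZ2023}. The least possible number of examples is the \emph{no-clash teaching dimension} $\NCTD$, or $\NCTD^+$ if only positive examples are used. The main result of Kirkpatrick et al.\ is that testing $\NCTD^+=k$ and testing $\NCTD=k$ are NP-hard for every fixed $k\ge1$. Its central case, $\NCTD^+=1$, is a constrained bipartite matching problem, which they prove hard even at maximum degree three.

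Their proof reduces from $3$-SAT by means of variable, clause and connector gadgets. The degree bound takes a second version of the last two gadgets, analysed by parity and case distinctions. To reach $\NCTD=k$, they use an average-case teaching dimension, its additivity, and the dimensions of the powerset.

Further reductions have since been found for concept classes defined by graphs. \citet{CCMR2024} and \citet{GKMR2025} treat positive teaching of balls. Closest to the present paper are the reductions of \citet{BKM2026} and \citet{KK2026} for closed neighborhoods, the latter in planar graphs. The simplest earlier proof that we know for $\NCTD^+=1$ is that of \citet[Theorem~3]{BKM2026}. It has two nested concepts for each variable and two for each clause, and $\NCTD=1$ is handled by a separate, longer reduction. The reductions in these two papers were designed for other purposes. They concern $k=1$, and they do not give the degree bound of three.

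Our proof comes from a small example. Consider the concepts
\[
\{1,2,3\},\quad\{2,3,4\},\quad\{3,4,5\},\quad\{4,5,6\},
\]
each to be taught with one of its elements. The middle two clash unless the second is taught with $2$ or the third with $5$. In the former case the first concept has to use $1$, and in the latter case the fourth has to use $6$. Thus the four concepts use up both of $1,2$ or both of $5,6$. If these pairs stand for the positive and the negative occurrences of a variable, then the teacher has been made to choose a truth value. The whole argument consists of three steps.

(1) We take these four concepts for each variable, and we let each clause be the set of its own literal occurrences. This proves hardness of $\NCTD^+=1$ at degree three, with no connectors and no auxiliary concepts for the clauses.

(2) We add a second copy of the class and the empty concept. The example given for the empty concept misses one copy, which must then be taught positively.

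(3) We combine a class freely with sufficiently many singletons. By the pigeon-hole principle, this raises both $\NCTD$ and $\NCTD^+$ by exactly one.

Several ideas are borrowed. The matching formulation, the use of two copies and the use of free combinations are due to \citet{KSZ2019}, whose degree-three connectors also rely on chains of forced choices. One instance per literal occurrence is used by \citet{BKM2026}. \citet{KK2026} start from formulas with few occurrences of each literal, as we do, and they force positive examples with a disjoint $4$-cycle, much as we do with the empty concept. What is new, to our knowledge, is the variable gadget in (1) and the exact increment in (3).

\section{Preliminaries}

A \emph{concept class} $\cC$ is a non-empty family of subsets, called \emph{concepts}, of a finite domain $\cX$ of \emph{instances}. As an input to an algorithm, it is listed explicitly. An example for a concept $C$ is an instance $x$, labelled positive if $x\in C$ and negative otherwise. Since $C$ determines the labels, we omit them. Two concepts $C,C'$ label $x$ differently exactly when $x$ lies in their symmetric difference $C\Delta C'$.

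\begin{definition}[\citealp{KSZ2019}]
A \emph{teacher mapping} $T$ for $\cC$ assigns a set $T(C)\subseteq\cX$ to every $C\in\cC$. Its \emph{order} is $\max_{C\in\cC}|T(C)|$. It is \emph{positive} if $T(C)\subseteq C$ for all $C$, and \emph{non-clashing} if
\[
\bigl(T(C)\cup T(C')\bigr)\cap(C\Delta C')\ne\emptyset
\qquad\text{for all distinct }C,C'\in\cC .
\]
The least order of a non-clashing teacher mapping for $\cC$ is denoted by $\NCTD(\cC)$, and the least order of a positive one by $\NCTD^+(\cC)$.
\end{definition}

Clearly $1\le\NCTD(\cC)\le\NCTD^+(\cC)$ whenever $|\cC|\ge2$.

\begin{definition}[\citealp{KSZ2019}]
Let $B$ be a bipartite graph whose two parts are colored black and white. A \emph{non-clashing matching} in $B$ is a matching that covers every black vertex and has no two edges on a common $4$-cycle of $B$. The \emph{Non-Clashing Bipartite Matching Problem} asks whether a given $B$ has such a matching.
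\end{definition}

The \emph{incidence graph} of $\cC$ has the concepts as black vertices, the instances as white vertices, and an edge between $C$ and $x$ whenever $x\in C$. The following translation was observed by Kirkpatrick et al.

\begin{proposition}\label{prop:selector}
If $\emptyset\notin\cC$, then the following are equivalent:
\begin{enumerate}
\item $\NCTD^+(\cC)\le1$.
\item $\cC$ has a \emph{selector}, that is, a choice of $t(C)\in C$ for every $C\in\cC$ such that
\begin{equation}\label{eq:selector}
t(C)\notin C'\quad\text{or}\quad t(C')\notin C
\qquad\text{for all distinct }C,C'\in\cC .
\end{equation}
\item The incidence graph of $\cC$ has a non-clashing matching.
\end{enumerate}
\end{proposition}

\begin{proof}
Enlarging the sets $T(C)$ creates no clash, so in statement~1 we may require $T(C)=\{t(C)\}$ with $t(C)\in C$. The non-clashing condition then reads~(\ref{eq:selector}). A pair $C,C'$ violates~(\ref{eq:selector}) exactly when the edges $(C,t(C))$ and $(C',t(C'))$ share their white endpoint or are opposite edges of a $4$-cycle.
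\end{proof}

Note that every selector is injective.

\section{Raising $\NCTD$ and $\NCTD^+$ by One}

The only general fact about the two parameters that we need is the following. Its upper bounds are special cases of the sub-additivity proved by \citet{KSZ2019}.

\begin{lemma}\label{lem:increment}
Let $\cC$ be a concept class over $\cX$, let $\cY$ be a set of $|\cC|+1$ new instances, and let
\[
\cC^{\uparrow}=\{C\cup\{y\}\mid C\in\cC,\ y\in\cY\}.
\]
Then $\NCTD(\cC^{\uparrow})=\NCTD(\cC)+1$ and $\NCTD^+(\cC^{\uparrow})=\NCTD^+(\cC)+1$.
\end{lemma}

\begin{proof}
Given a non-clashing mapping $T$ for $\cC$, teach $C\cup\{y\}$ with $T(C)\cup\{y\}$. Two concepts with different elements of $\cY$ are separated by these elements, and two with the same element are separated by $T$.

Conversely, let $T'$ be a non-clashing mapping of order $d$ for $\cC^{\uparrow}$. For each $C\in\cC$ there is at most one $y$ such that $T'(C\cup\{y\})$ misses $\cY$, because $C\cup\{y\}$ and $C\cup\{y'\}$ differ only on $\cY$. As $|\cY|>|\cC|$, we can fix a $y$ such that $T'(C\cup\{y\})$ meets $\cY$ for every $C$. Then
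\[
T(C)=T'(C\cup\{y\})\cap\cX
\]
defines a mapping of order at most $d-1$. It is non-clashing, since $(C\cup\{y\})\Delta(C'\cup\{y\})=C\Delta C'\subseteq\cX$.

Both constructions turn positive mappings into positive mappings.
\end{proof}

\section{Complexity of Testing $\NCTD$ and $\NCTD^+$}

We reduce from the satisfiability problem for \emph{sparse} formulas. By this we mean non-empty CNF formulas in which every clause has between one and three literals and every literal occurs at most twice. This problem is NP-hard by a standard device \citep{Tovey1984}: in an instance of $3$-SAT, replace the $s\ge2$ occurrences of a variable by new variables $u^1,\ldots,u^s$, and force these to be equal with the clauses $\neg u^i\vee u^{i+1}$, indices taken modulo $s$. Each new literal occurs once in these clauses and at most once elsewhere.

\subsection{Deciding $\NCTD^+=1$ is NP-hard at degree three}

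\begin{theorem}\label{thm:matching}
The Non-Clashing Bipartite Matching Problem is NP-hard, even for graphs of maximum degree three. Deciding whether $\NCTD^+(\cC)=1$ is NP-hard, even if every concept has at most three instances and every instance lies in at most three concepts.
\end{theorem}

\begin{proof}
Let $\varphi$ be a sparse formula. For each variable $v$, create six instances $v_1,\ldots,v_6$ and four concepts, called \emph{windows}:
\[
W^v_i=\{v_i,v_{i+1},v_{i+2}\},\qquad i=1,2,3,4 .
\]
Represent the occurrences of the literal $v$ by distinct instances among $v_1,v_2$, and those of $\neg v$ by distinct instances among $v_5,v_6$. For each clause, create one concept consisting of the instances that represent its literal occurrences. Call the resulting class $\cC_\varphi$.

The clause concepts are non-empty and pairwise disjoint, and, unlike the windows, they contain no $v_3$ or $v_4$. The instances $v_1,\ldots,v_6$ lie in $1,2,3,3,2,1$ windows, respectively. Hence all the concepts are distinct and the incidence graph has maximum degree three. By Proposition~\ref{prop:selector}, it remains to show that $\cC_\varphi$ has a selector if and only if $\varphi$ is satisfiable.

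Suppose that $t$ is a selector. Condition~(\ref{eq:selector}) for $W^v_2,W^v_3$ says that
\[
t(W^v_2)=v_2\quad\text{or}\quad t(W^v_3)=v_5 .
\]
If $t(W^v_2)=v_2$, set $v$ to false; condition~(\ref{eq:selector}) for $W^v_1,W^v_2$ then gives $t(W^v_1)=v_1$. Otherwise set $v$ to true; then $t(W^v_3)=v_5$ and, symmetrically, $t(W^v_4)=v_6$. So every occurrence of a false literal is selected by a window. Since $t$ is injective, every clause selects an occurrence of a true literal, and $\varphi$ is satisfied.

Conversely, take a satisfying assignment. Let each clause select an occurrence of a true literal. Let each window of $v$ select its first element if $v$ is false, and its last element if $v$ is true (Table~\ref{tab:windows}). Disjoint concepts satisfy~(\ref{eq:selector}). So do two windows $W^v_i,W^v_j$ with $i<j$, because $v_i\notin W^v_j$ and $v_{j+2}\notin W^v_i$. Finally, a window of $v$ that contains an occurrence of a true literal selects $v_3$ or $v_4$, which lies in no clause. Hence~(\ref{eq:selector}) also holds for a window and a clause.
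\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{c|cc|cc|cc||cc|cc|cc}
&\multicolumn{6}{c||}{$v$ false}&\multicolumn{6}{c}{$v$ true}\\
&$v_1$&$v_2$&$v_3$&$v_4$&$v_5$&$v_6$&$v_1$&$v_2$&$v_3$&$v_4$&$v_5$&$v_6$\\\hline
$W^v_1$&\textbf{1}&1&1&0&0&0&1&1&\textbf{1}&0&0&0\\
$W^v_2$&0&\textbf{1}&1&1&0&0&0&1&1&\textbf{1}&0&0\\
$W^v_3$&0&0&\textbf{1}&1&1&0&0&0&1&1&\textbf{1}&0\\
$W^v_4$&0&0&0&\textbf{1}&1&1&0&0&0&1&1&\textbf{1}
\end{tabular}
\caption{The windows of $v$, with the selected instances in bold. Occurrences of the true literal are represented by $v_5,v_6$ on the left and by $v_1,v_2$ on the right.}
\label{tab:windows}
\end{table}

\begin{remark}
Unless $\mathrm{P}=\mathrm{NP}$, the degree bound cannot be lowered on either side: the problem has a polynomial-time solution when all vertices of one color have degree at most two \citep[Appendix~B.2]{KSZ2019}.
\end{remark}

\subsection{Deciding $\NCTD=1$ is NP-hard}

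The next lemma transfers Theorem~\ref{thm:matching} to teachers that may use negative examples.

\begin{lemma}\label{lem:copies}
Let $\cC$ be a concept class with $\emptyset\notin\cC$. Let $\cC_1,\cC_2$ be copies of $\cC$ over disjoint domains $\cX_1,\cX_2$, and let $\cC^*=\cC_1\cup\cC_2\cup\{\emptyset\}$.
\begin{enumerate}
\item If $\cC$ has a selector, then $\NCTD(\cC^*)=\NCTD^+(\cC^*)=1$.
\item If $\NCTD(\cC^*)\le1$, then $\cC$ has a selector.
\end{enumerate}
\end{lemma}

\begin{proof}
For statement~1, use the selector on each copy and give no example for $\emptyset$. Two concepts that do not belong to the same copy are disjoint, and at least one of them is taught with one of its elements, so they do not clash.

For statement~2, let $T$ be a non-clashing mapping of order at most one for $\cC^*$. The set $T(\emptyset)$ misses one of the two domains, say $\cX_1$. For every $C\in\cC_1$, the set $T(C)$ must therefore meet $C\Delta\emptyset=C$. So $T(C)$ consists of one element of $C$, and these elements form a selector for $\cC_1$.
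\end{proof}

\subsection{Deciding $\NCTD^+=k$ and deciding $\NCTD=k$ are NP-hard, for all $k\ge1$}

\begin{theorem}\label{thm:main}
For every fixed $k\ge1$, it is NP-hard to distinguish concept classes with $\NCTD=\NCTD^+=k$ from those with $\NCTD^+\ge\NCTD>k$. In particular, each of the tests $\NCTD=k$, $\NCTD^+=k$, $\NCTD\le k$ and $\NCTD^+\le k$ is NP-hard.
\end{theorem}

\begin{proof}
Let $\varphi$ be a sparse formula. By the proof of Theorem~\ref{thm:matching} and by Lemma~\ref{lem:copies}, both parameters of $(\cC_\varphi)^*$ equal $1$ if $\varphi$ is satisfiable, and both exceed $1$ otherwise. Now apply Lemma~\ref{lem:increment} $k-1$ times. Each application turns $n$ concepts into $n(n+1)$ concepts and adds $n+1$ instances, so for fixed $k$ the construction takes polynomial time.
\end{proof}

\section{Conclusions}

The hardness of optimal collusion-free teaching can be traced to the behavior of four overlapping triples. Negative examples and larger teaching sets are then dealt with by two general operations on concept classes, neither of which depends on the formula.

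For $k=1$ the classes constructed here have size linear in that of the formula, and their incidence graphs can even be made planar (Appendix~\ref{app:planar}). For $k>1$ the brevity of Lemma~\ref{lem:increment} has a price: the degree of the polynomial bounding the size depends on $k$, whereas the powerset construction of \citet{KSZ2019} multiplies the number of concepts by a factor depending only on $k$. This makes no difference to NP-hardness, but their construction remains preferable for quantitative lower bounds on running time.

\appendix

\section{Planar Instances of Non-clashing Bipartite Matching}\label{app:planar}

The following strengthening is not needed above, but it requires no change to the construction.

\begin{corollary}
The Non-Clashing Bipartite Matching Problem is NP-hard for planar graphs of maximum degree three. The tests $\NCTD^+=1$ and $\NCTD=1$ are NP-hard for classes with such an incidence graph.
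\end{corollary}

\begin{proof}
Satisfiability is NP-hard for formulas with a planar variable--clause incidence graph in which every clause has two or three literals, over distinct variables, and every variable occurs twice with one sign and once with the other (\citealp{DJPSY1994}; see also \citealp[Section~3]{KK2026}). Such a formula $\varphi$ is sparse.

The incidence graph of the windows of $v$ is a ladder with two pendant vertices:
\[
\begin{array}{ccccccccccc}
v_1&-&W^v_1&-&v_3&-&W^v_3&-&v_5&&\\
&&|&&|&&|&&|&&\\
&&v_2&-&W^v_2&-&v_4&-&W^v_4&-&v_6
\end{array}
\]
All its vertices lie on the outer face, and exactly three of them are joined to a clause. Three edges around a vertex have only two cyclic orders, each the mirror image of the other. In a plane drawing of the graph of $\varphi$, each variable can therefore be replaced, without crossings, by a small copy of this ladder or of its mirror image. The result is the incidence graph of $\cC_\varphi$. That of $(\cC_\varphi)^*$ consists of two copies of it and an isolated vertex. The claims now follow from the proof of Theorem~\ref{thm:matching} and from Lemma~\ref{lem:copies}.
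\end{proof}

\end{document}
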